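# SHARP SMOOTHNESS AND SUMMABILITY CONDITIONS FOR THE MULTI-STEP INERTIAL PROXIMAL POINT ALGORITHM WITH SIGN-CHANGING PARAMETERS

Claude

*Autonomous unpublished manuscript*

**KEYWORDS:** Hilbert space, monotone operator, proximal point, multi-step inertia, Hölder derivative

**ABSTRACT**

Convergence theorems for inertial proximal methods often assume that the squared steps, weighted by the inertial parameters, are summable. We show that, when the parameters may change sign, the correct exponent in this assumption depends on the smoothness of the operators. We consider the multi-step inertial proximal point algorithm for consistent split systems of inverse strongly monotone equations in real Hilbert spaces. The bounds on the absolute values of the inertial parameters are assumed to add up to a number in $(1/2,1)$. For operators with $\beta$-Hölder derivatives, $0<\beta\le1$, weighted summability of the $p$-th powers of the steps, $p\ge1$, guarantees weak convergence if and only if $p\le1+\beta$. Necessity follows from an example in $\mathbb R^4$ with periodic parameters and steps of size $O(n^{-1/(1+\beta)})$, whose iterates accumulate at every point of a circle. In particular, a recent convergence theorem with $p=2$ holds for operators with Lipschitz derivatives, but fails for every Hölder exponent $\beta<1$.

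## 1. Introduction

Let $\mathcal X,\mathcal Y_1,\dots,\mathcal Y_N$ be real Hilbert spaces and let $M_i:\mathcal X\to\mathcal Y_i$ be bounded linear operators. Let $F:\mathcal X\to\mathcal X$ and $F_i:\mathcal Y_i\to\mathcal Y_i$ be inverse strongly monotone with constants $\gamma$ and $\gamma_i$. Given $h\in\mathcal X$ and $h_i\in\mathcal Y_i$, the *split common solution problem with multiple output sets* (SCSP-MOS) asks for a point of

$$\mathcal S=\{x\in\mathcal X:\ F(x)=h,\ F_i(M_ix)=h_i,\ i=1,\dots,N\}.$$

We always assume that $\mathcal S\ne\emptyset$.

Inertial proximal point methods for this problem were proposed in [1], [2]. Phan [3] introduced a version with $m$ inertial parameters $\alpha_{j,n}\in(-1,1)$, recalled in Algorithm 3.2. Theorem 3.3 of [3] asserts weak convergence under the following conditions, with $p=2$:

$$\text{(C1)}\qquad \sum_{j=1}^m\sup_n|\alpha_{j,n}|<1,$$

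$$\text{(C2)}_p\qquad \sum_{n=0}^\infty\max_j|\alpha_{j,n}|\sum_{j=1}^m\|x_{n+1-j}-x_{n-j}\|^p<\infty.$$

For $m=1$, $p=2$ and nonnegative parameters, this criterion is due to Alvarez and Attouch [4], and it holds for all maximal monotone operators. Multi-step inertial schemes were studied by Liang et al. [5], who allow negative parameters, by Dong et al. [6] and by Zhang et al. [7]. Combettes and Glaudin [8] treat general affine combinations of past iterates, under a convergence hypothesis on an associated scalar inequality. Attouch and Cabot [9] and Cortild and Peypouquet [10] avoid assumptions on the iterates by restricting nonnegative one-step parameters. To our knowledge, no earlier result relates the exponent $p$ to the differentiability of the monotone operator.

In this paper we determine how far the criterion of [3] can be pushed. Let $|\alpha_{j,n}|\le a_j$ with $1/2<\sum_ja_j<1$, and let $0<\beta\le1$. We prove that (C2)$_p$, $p\geq1$, guarantees weak convergence for all problems whose operators have $\beta$-Hölder derivatives exactly when

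$$p\le1+\beta .$$

Without differentiability, only $p=1$ is admissible. Thus the theorem of [3] is not valid as stated, and a Lipschitz derivative is the weakest assumption in the Hölder scale that restores it.

## 2. Preliminaries

We identify $\mathbb C$ with the Euclidean plane and write $\mathrm i$ for the imaginary unit. The letter $C$ denotes positive constants that may change from line to line.

**Definition 2.1.** An operator $F$ on a Hilbert space is

(i) *$\gamma$-inverse strongly monotone*, $\gamma>0$, if $\langle F(x)-F(y),x-y\rangle\ge\gamma\|F(x)-F(y)\|^2$ for all $x,y$;

(ii) *of class $C^{1,\beta}$*, $0<\beta\le1$, if it is Fréchet differentiable and $\|F'(x)-F'(y)\|\le C\|x-y\|^\beta$ for all $x,y$.

Let $\mathcal P_0$ be the class of all SCSP-MOS. For $0<\beta\le1$, let $\mathcal P_\beta$ consist of those in which $F$ and all $F_i$ are of class $C^{1,\beta}$. Inverse strongly monotone operators are Lipschitz, so their derivatives are bounded. Hence $\mathcal P_\beta\subset\mathcal P_{\beta'}$ for $\beta'\le\beta$.

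Given parameters $\alpha_{j,n}$ and a sequence $\xi$, put

$$\Delta\xi_n=\xi_n-\xi_{n-1},\qquad(\mathcal L\xi)_n=\sum_{j=1}^m\alpha_{j,n-1}\xi_{n-j},\qquad(\mathcal L^*\xi)_n=\sum_{j=1}^m\alpha_{j,n+j-1}\xi_{n+j}.$$

**Lemma 2.2.** (i) *Let $\sigma=\sum_j\sup_n|\alpha_{j,n}|$. On sequences that vanish for $n\le0$, the operator $\mathcal L$ has norm at most $\sigma$ for the $\ell^1$, $\ell^2$ and $\ell^\infty$ norms over $\{1,\dots,K\}$. If the parameters are $q$-periodic, the same bounds hold for $\mathcal L$ and its transpose $\mathcal L^*$ on $q$-periodic sequences, with norms taken over one period.*

(ii) *If $t_n=1+(\mathcal L^*t)_n$ for $M<n\le K$, then*

$$\sum_{n=M+1}^K\xi_n=\sum_{n=M+1}^Kt_n\big(\xi_n-(\mathcal L\xi)_n\big)+\Xi_M-\Xi_K,\qquad \Xi_l=\sum_{j=1}^m\sum_{n=l+1}^{l+j}t_n\alpha_{j,n-1}\xi_{n-j}.$$

*Proof.* Part (i) holds because $\mathcal L$ and $\mathcal L^*$ are sums of weighted shifts. For (ii), a shift of the index gives $\sum(\mathcal L^*t)_n\xi_n=\sum t_n(\mathcal L\xi)_n+\Xi_K-\Xi_M$, where both sums run over $M<n\le K$. □

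The weights $t_n$ are a multi-step version of those used in [9]. The next lemma adapts Glaeser's inequality for nonnegative functions [11].

**Lemma 2.3.** *Let $A$ be monotone, Lipschitz and of class $C^{1,\beta}$, and let $A(s)=0$. Put $p=1+\beta$ and*

$$D(x)=2\langle A(x),x-s\rangle+\|A(x)\|^2\ge0 .$$

*There is $C$ such that, for all $R\ge1$ and all $x,y$ in the closed ball of centre $s$ and radius $R$,*

$$\big|\sqrt{D(x)}-\sqrt{D(y)}\big|^2\le CR\|x-y\|^p .$$

*Proof.* Let $L>0$ be a Lipschitz constant of $A$ and a Hölder constant of $A'$. Put $g(x)=\langle A(x),x-s\rangle\ge0$ and $\Lambda=2LR$. For $x$ in the ball and $\|v\|\le R$,

$$\begin{aligned}g(x+v)-g(x)-\langle\nabla g(x),v\rangle&=\langle A(x+v)-A(x)-A'(x)v,x-s\rangle+\langle A(x+v)-A(x),v\rangle\\&\le\Lambda\|v\|^p .\end{aligned}$$

If $\nabla g(x)\neq0$, then $0<g(x)\le LR^2$. We may therefore take $v$ opposite to $\nabla g(x)$, with $\|v\|=(g(x)/\Lambda)^{1/p}\le R$. Since $g(x+v)\ge0$, we get

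$$\|\nabla g(x)\|\le2\Lambda^{1/p}g(x)^{1-1/p}.$$

Thus $(g+\varepsilon)^{1/p}$ is $2\Lambda^{1/p}$-Lipschitz on the ball for every $\varepsilon>0$, and so is $g^{1/p}$. As $p/2\le1$,

$$\big|\sqrt{g(x)}-\sqrt{g(y)}\big|^2\le\big|g(x)^{1/p}-g(y)^{1/p}\big|^p\le4\Lambda\|x-y\|^p .$$

Also $\|A(x)-A(y)\|^2\le2L^2R\|x-y\|^p$. The claim follows because $\sqrt D$ is the Euclidean norm of $(\sqrt{2g},\|A\|)$. □

## 3. Main results

For a given SCSP-MOS, we write $A(x)=F(x)-h+\sum_{i=1}^NM_i^*(F_i(M_ix)-h_i)$.

**Remark 3.1.** The operator $A$ is monotone and Lipschitz, hence maximal monotone. Therefore $(I+A)^{-1}$ is everywhere defined and nonexpansive, and $x_n\rightharpoonup x$, $A(x_n)\to0$ imply $A(x)=0$; see [12]. For $s\in\mathcal S$,

$$\langle A(x),x-s\rangle\ge\gamma\|F(x)-h\|^2+\sum_{i=1}^N\gamma_i\|F_i(M_ix)-h_i\|^2,$$

so $A^{-1}(0)=\mathcal S$. For a problem in $\mathcal P_\beta$ with $\beta>0$, the operator $A$ is of class $C^{1,\beta}$.

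**Algorithm 3.2** ([3]). Take $x_{-m},\dots,x_0\in\mathcal X$ and $\alpha_{j,n}\in(-1,1)$. For $n=0,1,\dots$, compute

$$y_n=x_n+\sum_{j=1}^m\alpha_{j,n}(x_{n+1-j}-x_{n-j}),\qquad x_{n+1}=(I+A)^{-1}(y_n).$$

Equivalently, $\Delta x_n=(\mathcal L\Delta x)_n-A(x_n)$ for $n\ge1$.

We first prove the sufficiency of $p\le1+\beta$.

**Theorem 3.3.** *Let the problem belong to $\mathcal P_\beta$, $0\le\beta\le1$. If (C1) and (C2)$_p$ hold for some $p\in[1,1+\beta]$, then $\{x_n\}$ converges weakly to a point of $\mathcal S$.*

*Proof.* **Step 1.** This step uses only (C2)$_p$ and $1\le p\le2$. Fix $s\in\mathcal S$, let $D$ be given by the formula in Lemma 2.3, and put

$$\varphi_n=\|x_n-s\|^2,\qquad e_n=y_{n-1}-x_{n-1},\qquad\omega_n=\max_j|\alpha_{j,n-1}|\sum_{j=1}^m\|\Delta x_{n-j}\|^p .$$

Let $R_K$ be the largest of the numbers $1$ and $\|x_n-s\|$, $-m\le n\le K$. We have $\sum\omega_n<\infty$ and $\|e_n\|^p\le C\omega_n$.

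Since $y_{n-1}=x_n+A(x_n)=x_{n-1}+e_n$,

$$\varphi_n+D(x_n)=\varphi_{n-1}+2\langle x_{n-1}-s,e_n\rangle+\|e_n\|^2. \tag{1}$$

Using $\Delta\varphi_k=\langle x_k+x_{k-1}-2s,\Delta x_k\rangle$, we rewrite (1) as

$$\Delta\varphi_n=(\mathcal L\Delta\varphi)_n-D(x_n)+b_n, \tag{2}$$

where

$$b_n=\|e_n\|^2+\sum_{j=1}^m\alpha_{j,n-1}\langle2x_{n-1}-x_{n-j}-x_{n-j-1},\Delta x_{n-j}\rangle .$$

For $1\le n\le K$,

$$|b_n|\le C\max_j|\alpha_{j,n-1}|\sum_{j=1}^m\|\Delta x_{n-j}\|^2\le CR_K\omega_n. \tag{3}$$

It suffices to prove that $\{\varphi_n\}$ converges for every $s\in\mathcal S$. Indeed, (1) and $e_n\to0$ then give $D(x_n)\to0$, so $A(x_n)\to0$. By Remark 3.1, all weak sequential cluster points lie in $\mathcal S$. These two properties imply weak convergence to a point of $\mathcal S$, by Opial's lemma [12, Lemma 2.47].

**Step 2.** If $p=1$, then $\|x_n-s\|\le\|x_{n-1}-s\|+\|e_n\|$ with $\sum\|e_n\|<\infty$, and we are done. Otherwise we may assume that $\beta=p-1>0$. Put $d_n=\sqrt{D(x_n)}$. For $n\ge2$, nonexpansiveness gives

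$$\|\Delta x_n\|\le\|\Delta x_{n-1}\|+\|e_n\|+\|e_{n-1}\|.$$

Hence $\sum_n\max_j|\alpha_{j,n-1}|\,\|\Delta x_n\|^p<\infty$. Together with (C2)$_p$ and Lemma 2.3, this yields

$$\sum_{n=1}^K\sum_{j=1}^m\alpha_{j,n-1}^2(d_n-d_{n-j})^2\le CR_K. \tag{4}$$

**Step 3.** We add to $\Delta\varphi_n$ a correction that cancels the term $-d_n^2$ in (2). Let $\sigma<1$ be the sum in (C1). Define $u_n=0$ for $n\le0$ and $u_n=(\mathcal Lu)_n+d_n$ for $n\ge1$. Put $v_n=d_nu_n$ and $U_K=(\sum_{n=1}^Ku_n^2)^{1/2}$. By Lemma 2.2(i),

$$\sum_{n=1}^Kv_n=\sum_{n=1}^K\big(u_n-(\mathcal Lu)_n\big)u_n\ge(1-\sigma)U_K^2. \tag{5}$$

Moreover,

$$v_n=(\mathcal Lv)_n+d_n^2+b_n',\qquad b_n'=\sum_{j=1}^m\alpha_{j,n-1}(d_n-d_{n-j})u_{n-j}.$$

By (4) and the Cauchy–Schwarz inequality, $\sum_{n=1}^K|b_n'|\le C\sqrt{R_K}\,U_K$.

By (2), the sequence $g_n=\Delta\varphi_n+v_n$ satisfies $g_n=(\mathcal Lg)_n+b_n+b_n'$. We sum absolute values, use (3) and $\sigma<1$, and absorb the $m$ initial terms into the constant. This gives

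$$\sum_{n=1}^K|g_n|\le CR_K+C\sqrt{R_K}\,U_K. \tag{6}$$

From (5), (6) and Young's inequality,

$$\varphi_K+\tfrac12(1-\sigma)U_K^2\le CR_K\quad\text{for all }K\ge1 .$$

Since $R_K$ is nondecreasing, it follows that $R_K^2\le CR_K$. So $R_K$ and $U_K$ are bounded. Then $u$ and $d=u-\mathcal Lu$ are square summable, whence $v$ is summable. By (6), $g$ is summable too. Therefore $\sum|\Delta\varphi_n|<\infty$, and $\{\varphi_n\}$ converges. □

We now show that the exponent $1+\beta$ cannot be increased. Fix $\beta\in[0,1]$ and put $\kappa=1/(1+\beta)$. Fix also numbers $a_j^+,a_j^-\ge0$, write $\sigma^\pm=\sum_ja_j^\pm$, and assume that

$$\sum_{j=1}^m\max\{a_j^+,a_j^-\}<1,\qquad\sigma^+>\frac13,\qquad\sigma^++\sigma^->1. \tag{7}$$

When $a_j^+=a_j^-=a_j$, this means $1/2<\sum_ja_j<1$.

The construction uses two complex variables $z,w$. By Lemma 2.2(ii), the operator value at time $n$ acts with weight $t_n$, and an occasional change of sign makes some weights negative. The variable $z$ spirals slowly to zero and serves as a clock. It switches on an inward force on $w$ only at times of negative weight, so that this force actually pushes outward. This keeps $w$ away from the solution set long enough to turn around it infinitely often.

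The clock comes from the instability of inertial iterations on planar rotations, a familiar test case (see [10, Section 3.2]).

**Lemma 3.4.** *There are an integer $P$, $P$-periodic parameters $\alpha_{j,n}\in[-a_j^-,a_j^+]$, $n\in\mathbb Z$, and $P$-periodic sequences $t_n\in\mathbb R$ and $\zeta_n\in\mathbb C\setminus\{0\}$ such that:*

(i) *$t=1+\mathcal L^*t$, $\ t_0<0$, and $T:=\sum_{n=1}^Pt_n>0$;*

(ii) *$\Delta\zeta=\mathcal L\Delta\zeta-\lambda\zeta$ for some $\lambda\in\mathbb C$ with $\operatorname{Re}\lambda>0$;*

(iii) *$\zeta_0=1$, and the points $\zeta_n/|\zeta_n|$, $0\le n<P$, are distinct.*

*Proof.* For an integer $q>m$ and $\mu\in[0,1]$, put

$$\alpha_{j,n}=\begin{cases}-\mu a_j^-&\text{if }q\mid n+1-j,\\ \mu a_j^+&\text{otherwise.}\end{cases}$$

On $q$-periodic sequences, $I-\mathcal L$ and $I-\mathcal L^*$ are invertible by Lemma 2.2(i), with inverses bounded uniformly in $q$ and $\mu$. Let $t=(I-\mathcal L^*)^{-1}1$.

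Consider the following equation for a $q$-periodic complex sequence $v$:

$$v_n=\lambda+\sum_{j=1}^m\alpha_{j,n-1}v_{n-j}\prod_{l=0}^{j-1}(1+v_{n-l}). \tag{8}$$

By the implicit function theorem, for small $\lambda$ it has a holomorphic solution $v=\lambda v^{(1)}+\lambda^2v^{(2)}+O(\lambda^3)$. The coefficients are real and satisfy

$$(I-\mathcal L)v^{(1)}=1,\qquad\big((I-\mathcal L)v^{(2)}\big)_n=\sum_{j=1}^m\alpha_{j,n-1}v^{(1)}_{n-j}\sum_{l=0}^{j-1}v^{(1)}_{n-l}. \tag{9}$$

Put

$$\Phi(\lambda)=\frac1q\sum_{n=1}^q\log(1+v_n)=\Phi_1\lambda+\Phi_2\lambda^2+O(\lambda^3).$$

Here $\Phi_1$ and $\Phi_2$ are the means of $v^{(1)}$ and $v^{(2)}-\frac12(v^{(1)})^2$ over a period. By transposition, $\Phi_1$ is also the mean of $t$.

*Choice of $q$.* Let $\mu=1$ and $q\to\infty$, and write $c=1/(1-\sigma^+)$. The sequence $(I-\mathcal L)(v^{(1)}-c)$ is uniformly bounded and has at most $m$ nonzero terms per period. Hence $\|v^{(1)}-c\|_1=O(1)$. Inserting this into (9) gives, in the same way, $\|v^{(2)}-c^3\sum_jja_j^+\|_1=O(1)$. Therefore

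$$\Phi_1\to c>0,\qquad\Phi_2\to\frac{c^3}2\Big(\sum_{j=1}^m(2j+1)a_j^+-1\Big)\ge\frac{c^3}2(3\sigma^+-1)>0 .$$

For $0<n<q$ we have $t_n-c=\sum_ja_j^+(t_{n+j}-c)$. Since $t$ is uniformly bounded, iterating this identity shows that $t_1,\dots,t_m\to c$. Hence

$$t_0=1-\sum_{j=1}^ma_j^-t_j\to1-\sigma^-c<0 .$$

Fix $q$ such that $\Phi_1>0$, $\Phi_2>0$ and $t_0<0$.

*Choice of $\mu$.* These three inequalities persist for $\mu$ near $1$. Define $V_n$, $n\in\mathbb Z$, by $V_0=0$ and $\Delta V_n=v_n^{(1)}$. For $n\ne k$, the difference $V_n-V_k$ is a rational function of $\mu$ that equals $n-k$ at $\mu=0$. Avoiding a countable set, we fix $\mu$ near $1$ so that all $V_n$ are distinct. Since $V_{n+q}=V_n+q\Phi_1$, they are then uniformly separated.

*Choice of $P$.* Let $P$ be a large multiple of $q$. Then (i) holds. Put $\vartheta=2\pi/P$ and

$$\lambda=\Phi^{-1}(\mathrm i\vartheta)=\frac{\mathrm i\vartheta}{\Phi_1}+\frac{\Phi_2}{\Phi_1^3}\vartheta^2+O(\vartheta^3),$$

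so that $\operatorname{Re}\lambda>0$. Define $Z_0=0$, $\Delta Z_n=\log(1+v_n)$ and $\zeta_n=e^{-Z_n}$. Then $Z_{n+P}=Z_n+2\pi\mathrm i$, so $\zeta$ is $P$-periodic. Since $\zeta_{n-1}=(1+v_n)\zeta_n$, multiplying (8) by $-\zeta_n$ gives (ii).

The sequence $\vartheta^{-1}\operatorname{Im}Z_n-V_n/\Phi_1$ is $q$-periodic and tends to zero as $P\to\infty$. So, for large $P$, the numbers $\operatorname{Im}Z_n$, $n\in\mathbb Z$, are distinct. Together with $Z_{n+P}=Z_n+2\pi\mathrm i$, this proves (iii). □

We keep these parameters until the end of the proof of Theorem 3.7. Choose smooth functions $\chi_0,\dots,\chi_{P-1}$ from the unit circle to $[0,1]$ such that $\chi_k(\zeta_n/|\zeta_n|)$ equals $1$ if $n\equiv k\pmod P$ and $0$ otherwise. Choose also a smooth nondecreasing function $\Gamma$ with $\Gamma=0$ on $(-\infty,0]$ and $\Gamma=1$ on $[1,\infty)$.

**Lemma 3.5.** *Let $z_n=n^{-\kappa}\zeta_n$. There is a Lipschitz operator $E:\mathbb C\to\mathbb C$ of class $C^{1,1}$ such that $E(0)=0$, the operator $E-\frac12(\operatorname{Re}\lambda)I$ is monotone, and*

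$$\Delta z_n=(\mathcal L\Delta z)_n-E(z_n)\quad\text{for all large }n .$$

*Proof.* Write $(\mathcal L\Delta\xi)_n-\Delta\xi_n=\sum_{l=0}^{m+1}q_{l,n}\xi_{n-l}$, where the coefficients are $P$-periodic in $n$. For small $\varrho>0$ put

$$\psi_l(\varrho)=\varrho\big((1-l\varrho^{1+\beta})^{-\kappa}-1\big),$$

so that $\psi_l(n^{-\kappa})=(n-l)^{-\kappa}-n^{-\kappa}$. Set $\widetilde E(0)=0$ and, for small $z\ne0$,

$$\widetilde E(z)=\sum_{k=0}^{P-1}\chi_k(z/|z|)\sum_{l=0}^{m+1}q_{l,k}\,\zeta_{k-l}\,\psi_l(|z|/|\zeta_k|).$$

By Lemma 3.4(ii), $(\mathcal L\Delta z)_n-\Delta z_n=\lambda z_n+\widetilde E(z_n)$ for large $n$.

For $r=0,1,2$, the derivatives of $\widetilde E$ of order $r$ are $O(|z|^{2-r})$. Hence, for small $\varepsilon>0$, the map $\Gamma(2-|z|/\varepsilon)\widetilde E(z)$, extended by zero, is of class $C^{1,1}$ and has Lipschitz constant $O(\varepsilon)$. It remains to take $E(z)=\lambda z+\Gamma(2-|z|/\varepsilon)\widetilde E(z)$ with $\varepsilon$ small. □

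Next we define the force acting on $w$. Fix a multiple $B\ge4$ of $P$ with

$$B|t_0|\ge3\sum_{n=1}^P|t_n|. \tag{10}$$

Put

$$c_k=B^{-\kappa k},\qquad\rho_k=\frac1{(k+1)\log B},\qquad I_k=[\rho_k-3c_k,\ \rho_k+c_k].$$

Fix $k_0\ge1$ such that $\rho_k-\rho_{k+1}>5c_k$ for all $k\ge k_0$. For these $k$, the intervals $I_k$ are disjoint and $I_k\subset(\rho_{k+1},1)$. Define

$$\Theta(z)=3\chi_0(z/|z|)\,\Gamma(2|z|-1),\qquad W_k(z,\rho)=B^{-k}\,\Gamma\Big(\frac{\rho-\rho_k}{c_k}+\Theta\Big(\frac z{c_k}\Big)\Big),$$

with $\Theta(0)=0$. The function $\Theta$ is smooth, takes values in $[0,3]$, and has bounded first and second derivatives. For every $z$, we have $W_k=0$ when $\rho$ is to the left of $I_k$, and $W_k=B^{-k}$ when $\rho$ is to the right of $I_k$.

For $\rho>0$ let

$$f(\rho)=e^{-1/\rho},\qquad\tau(\rho)=\frac{\rho f(\rho)}{2(1+\rho)},$$

and let $f=\tau=0$ for $\rho\le0$. Note that $f(\rho_k)=B^{-k-1}$. Finally, put

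$$W=\sum_{k\ge k_0}W_k,\qquad\nu=f+W,\qquad H(z,w)=\big(\nu(z,\log|w|)+\mathrm i\,\tau(\log|w|)\big)w,$$

with $H(z,0)=0$. Thus $H=0$ for $|w|\le1$.

If $k$ is the least index with $W_k(z,\rho)\ne0$, then $\rho>\rho_{k+1}$ and $W\le2B^{-k}\le2B^2f(\rho)$. This observation and direct differentiation give, for $\rho>0$,

$$0<\tau\le f\le\nu\le Cf,\qquad0\le\tau'\le\frac f\rho=\sqrt{ff'},\qquad|\nabla_zW|\le C\,\partial_\rho W\le C. \tag{11}$$

**Lemma 3.6.** *For all small $\eta>0$, the operator*

$$A(z,w)=\big(E(z),\ \eta H(z,w)\big)$$

*on $\mathbb C^2=\mathbb R^4$ is inverse strongly monotone, and $A^{-1}(0)=\{0\}\times\{|w|\le1\}$. If $\beta>0$, then $A$ is of class $C^{1,\beta}$.*

*Proof.* The description of the zeros follows from Lemma 3.5 and (11).

Since $B^{-k}=c_k^{1+\beta}$, the first and second derivatives of $W_k$ are bounded by $Cc_k^\beta$ and $Cc_k^{\beta-1}$. Hence

$$\|\nabla W_k(X)-\nabla W_k(Y)\|\le C\min\{c_k^\beta,\ c_k^{\beta-1}\|X-Y\|\}\le C\|X-Y\|^\beta .$$

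The gradients $\nabla W_k$ have disjoint supports, so $W$ is Lipschitz. If $\beta>0$, their sum converges uniformly and is $\beta$-Hölder. The map $W(z,\log|w|)w$ vanishes for $|w|\le1$ and is a constant multiple of $w$ for $|w|\ge e$. The rest of $H$ is smooth, with bounded first and second derivatives. Thus $A$ is Lipschitz, and it is of class $C^{1,\beta}$ if $\beta>0$.

Now let $|w|>1$. Consider a direction $v=(z',w')$ with $w'=\xi w/|w|$ and $\xi=\xi_1+\mathrm i\xi_2$. Then

$$H'(z,w)v=\frac w{|w|}\Big((\nu+\mathrm i\tau)\xi+(\partial_\rho\nu+\mathrm i\tau')\xi_1+|w|\langle\nabla_zW,z'\rangle\Big),$$

and therefore

$$\langle H'(z,w)v,w'\rangle=\nu|\xi|^2+\partial_\rho\nu\,\xi_1^2+\tau'\xi_1\xi_2+|w|\langle\nabla_zW,z'\rangle\xi_1 .$$

By (11), $|\tau'\xi_1\xi_2|\le\frac12f'\xi_1^2+\frac12f\xi_2^2$. The last term vanishes unless $|w|<e$, so its absolute value is at most $\frac12\partial_\rho W\,\xi_1^2+C|z'|^2$. Put

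$$Q=|z'|^2+\nu|\xi|^2+\partial_\rho\nu\,\xi_1^2 .$$

Since $\langle E'(z)z',z'\rangle\ge\frac12(\operatorname{Re}\lambda)|z'|^2$, we obtain $\langle A'v,v\rangle\ge\eta Q/2$ for small $\eta$. Since $\nu$ and $\partial_\rho\nu$ are bounded, (11) also gives $\|A'v\|^2\le CQ$. Thus

$$\langle A'v,v\rangle\ge\gamma_0\|A'v\|^2$$

with a constant $\gamma_0>0$. After decreasing $\gamma_0$, this holds for $|w|<1$ as well.

If $x$ is not on the cylinder $|w|=1$, a segment $[x,y]$ meets that cylinder at most twice. Integration along the segment and Jensen's inequality yield

$$\langle A(x)-A(y),x-y\rangle\ge\gamma_0\|A(x)-A(y)\|^2 .$$

By continuity, this holds for all $x,y$. □

**Theorem 3.7.** *Let $m,N\ge1$ and $0\le\beta\le1$, and assume (7). There are a problem in $\mathcal P_\beta$ with $\mathcal X=\mathcal Y_i=\mathbb R^4$, periodic parameters $\alpha_{j,n}\in[-a_j^-,a_j^+]$ and initial points such that the sequence generated by Algorithm 3.2 is bounded,*

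$$\|x_n-x_{n-1}\|=O\big(n^{-1/(1+\beta)}\big),$$

*and the set of its cluster points is a circle.*

*Proof.* Let $A$ be as in Lemma 3.6. Take $F=F_i=A/(N+1)$, $M_i=I$ and $h=h_i=0$.

We start the algorithm at time $n_0=B^{k_1}$. This is a multiple of $P$, so shifting the index back to zero does not change the parameters. We choose first $\eta$ small and then $k_1\ge k_0+6$ large. In Steps 1–3, all constants are independent of $\eta$, $k_1$ and the indices.

Put $x_n=(z_n,e^{\rho_{k_1}})$ for $n_0-m\le n\le n_0$. By Lemma 3.5 and the injectivity of $I+E$, the later iterates are $x_n=(z_n,w_n)$, where

$$\Delta w_n=(\mathcal L\Delta w)_n-\eta H(z_n,w_n). \tag{12}$$

Write $r_n=\log|w_n|$ and $\nu_n=\nu(z_n,r_n)$. We claim that, for all $n\ge n_0$,

$$\rho_k-2c_k<r_n<\rho_{k-4}\qquad\text{whenever }B^{k-1}<n\le B^k. \tag{13}$$

This is true for $n=n_0$. Let $K>n_0$ and assume (13) for $n_0\le n<K$.

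**Step 1. A formula for the displacement.** By (11), $|H(z,w)|\le C|w|f(\log|w|)$. The right-hand side is a Lipschitz function of $w$. By (13), its value at $w_{n-1}$ is at most $C/n$. Hence

$$|H(z_n,w_n)|\le C/n+C|\Delta w_n|,\qquad n_0<n\le K .$$

For small $\eta$, (12) and (7) now give

$$|\Delta w_n|\le\sigma'\max_{1\le j\le m}|\Delta w_{n-j}|+C\eta/n$$

with a fixed $\sigma'<1$. The initial differences vanish, and we may assume that $\sigma'n_0/(n_0-m)\le(1+\sigma')/2$. By induction, $|\Delta w_n|\le C\eta/n$. Since $|w_n|>1$ for $n<K$, we obtain

$$|\Delta w_n|\le C\eta/n,\qquad|w_n|\ge1/2,\qquad\nu_n\le C/n\qquad(n_0<n\le K). \tag{14}$$

We can therefore choose logarithms $\ell_n=r_n+\mathrm i\theta_n$ of $w_n$, real for $n\le n_0$, with $|\Delta\ell_n|\le C\eta/n$. For $0\le j\le m$ we have $\Delta w_{n-j}/w_n=\Delta\ell_{n-j}+O(\eta/n^2)$. Dividing (12) by $w_n$ gives

$$\Delta\ell_n-(\mathcal L\Delta\ell)_n=-\eta\big(\nu_n+\mathrm i\tau(r_n)\big)+O(\eta/n^2).$$

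By Lemma 2.2(ii), for $n_0\le M<K$,

$$\ell_K-\ell_M=-\eta\sum_{n=M+1}^Kt_n\big(\nu_n+\mathrm i\tau(r_n)\big)+O(\eta/M). \tag{15}$$

Split $\{M+1,\dots,K-1\}$ into blocks of $P$ consecutive integers and a remainder of fewer than $P$ integers. By (14), the remainder and the index $K$ can be absorbed into the error term. Thus

$$r_K-r_M=-\eta\sum_{\text{blocks }\mathcal B}\ \sum_{n\in\mathcal B}t_n\nu_n+O(\eta/M). \tag{16}$$

In the next two steps, $k>k_1$ is the integer with $B^{k-1}<K\le B^k$.

**Step 2. The lower bound in (13).** Suppose that $r_K\le\rho_k-2c_k$. At $n=B^{k-1}$ we have $r_n>\rho_{k-1}-2c_{k-1}>\rho_k$. Let $M$ be the last index in $[B^{k-1},K)$ with $r_M>\rho_k$. Then

$$\rho_k-2c_k<r_n\le\rho_k\qquad(M<n<K).$$

For these $n$ we have $z_n/c_k=(B^k/n)^\kappa\zeta_n$. So $\Theta(z_n/c_k)$ equals $3$ if $P\mid n$ and $0$ otherwise. Consequently $W_k(z_n,r_n)$ equals $B^{-k}$ if $P\mid n$ and $0$ otherwise.

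At $(z_n,r_n)$, the terms $W_l$ with $l<k$ vanish, and $0\le f+\sum_{l>k}W_l\le3B^{-k-1}$. By (10), every block satisfies

$$\sum_{n\in\mathcal B}t_n\nu_n\le t_0B^{-k}+3B^{-k-1}\sum_{n=1}^P|t_n|\le0 .$$

Now (16) gives $-2c_k>r_K-r_M\ge-C\eta B^{-k}$. Since $c_k\ge B^{-k}$, this is impossible for small $\eta$.

**Step 3. The upper bound in (13).** Put $M_0=\max\{n_0,B^{k-2}\}$. Let $M$ be the last index in $[M_0,K)$ with $r_M\le\rho_{k-3}$. If there is no such index, put $M=M_0$. In both cases,

$$n>B^{k-2}\quad\text{and}\quad r_n>\rho_{k-3}\qquad(M<n<K).$$

Consider such an $n$. If $l\ge k-2$, then $r_n$ lies to the right of $I_l$. If $l\le k-3$, then $\Theta(z_n/c_l)=0$: this is clear when $P\nmid n$, and when $P\mid n$ it follows from $|z_n|/c_l\le B^{-\kappa}\le1/2$. Therefore

$$\nu_n=\nu(0,r_n)\ge f(\rho_{k-3})=B^{2-k}.$$

Since $\nu(0,\cdot)$ is Lipschitz and $|\Delta r_n|\le C\eta/n$, the oscillation of $\nu_n$ on a block is at most $C\eta B^{2-k}$. For small $\eta$, every block thus satisfies

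$$\sum_{n\in\mathcal B}t_n\nu_n\ge(T-C\eta)B^{2-k}\ge\tfrac12TB^{2-k}.$$

If $r_M\le\rho_{k-3}$, then (16) gives $r_K\le\rho_{k-3}+C\eta B^{-k}<\rho_{k-4}$.

Otherwise $M=M_0$ and $r_M>\rho_{k-3}$. This excludes $M_0=n_0$, for then $k_1\ge k-2$ and $r_{n_0}=\rho_{k_1}<\rho_{k-3}$. So $M=B^{k-2}$. There are then at least $B^{k-2}/P$ blocks, and $r_M<\rho_{k-6}$ by (13). Hence

$$r_K\le\rho_{k-6}-\frac{\eta T}{2P}+C\eta B^{-k}<\rho_{k-4},$$

provided that $k_1$ is large. This completes the induction. So (13)–(15) hold for all times.

**Step 4. The argument of $w_n$ diverges.** By (13), $\rho_{k+1}<r_n<\rho_{k-4}$ for $B^{k-1}<n\le B^k$. Thus, up to factors bounded above and below by positive constants,

$$r_n\asymp\frac1{\log n},\qquad f(r_n)\asymp\frac1n,\qquad\tau(r_n)\asymp\frac1{n\log n}.$$

Since $0\le\tau'\le f/\rho$, we also have $|\tau(r_n)-\tau(r_{n-1})|\le Cn^{-2}\log n$, which is summable. The sequence $t_n-T/P$ has bounded partial sums. Abel summation in the imaginary part of (15) therefore gives

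$$\theta_K=-\frac{\eta T}P\sum_{n=n_0+1}^K\tau(r_n)+O(1)\longrightarrow-\infty .$$

On the other hand, $\Delta\theta_n\to0$, $|w_n|\to1$ and $z_n\to0$. So $\{x_n\}$ is bounded and its cluster set is $\{0\}\times\{|w|=1\}$. Finally, $|\Delta z_n|=O(n^{-\kappa})$ and $|\Delta w_n|=O(1/n)$ with $\kappa\le1$, which gives the bound on the steps. □

In practice, summability is enforced by an on-line rule such as

$$\max_j|\alpha_{j,n}|\sum_{j=1}^m\|x_{n+1-j}-x_{n-j}\|^2\le\frac c{(n+1)^{1+\delta}},\qquad n\ge0, \tag{17}$$

where $c>0$ and $\delta\ge0$. Given bounds $a_j\ge0$, we say that a condition *guarantees convergence on $\mathcal P_\beta$* if, for every problem in $\mathcal P_\beta$, every run of Algorithm 3.2 with $|\alpha_{j,n}|\le a_j$ that satisfies the condition converges weakly to a solution.

**Corollary 3.8.** *Let $1/2<\sum_ja_j<1$ and $0\le\beta\le1$.*

(i) *For $p\ge1$, condition (C2)$_p$ guarantees convergence on $\mathcal P_\beta$ if and only if $p\le1+\beta$.*

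(ii) *Rule (17) guarantees convergence on $\mathcal P_\beta$ if and only if $\delta>\dfrac{1-\beta}{1+\beta}$.*

*Proof.* Part (i) follows from Theorem 3.3 and from Theorem 3.7 with $a_j^\pm=a_j$.

For (ii), let $p=1+\beta$. We have $ab^p\le(ab^2)^{p/2}$ for $0\le a\le1$ and $b\ge0$. Hence (17) implies (C2)$_p$ when $(1+\delta)p>2$, which is the stated inequality. If $(1+\delta)p\le2$, the sequence in Theorem 3.7 satisfies (17) with some constant. Replacing $A$ by $\varepsilon A(\cdot/\varepsilon)$ and $x_n$ by $\varepsilon x_n$ makes this constant as small as required. □

**Remark 3.9.** For each $\beta<1$, the sequence in Theorem 3.7 satisfies all the hypotheses of [3, Theorem 3.3] and does not converge. The proof in [3] passes to positive parts after its inequality (11). That step needs $\alpha a\le|\alpha|\max\{a,0\}$, which fails when $\alpha$ and $a$ are both negative.

For completeness, we explain why Corollary 3.8 concerns the interval $(1/2,1)$. Outside it, smoothness has no effect on the guarantee for $1<p\le2$.

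**Proposition 3.10.** *Let $\alpha_{j,n}\in[-a_j^-,a_j^+]$, where now $\sigma^+<1$ and $\sigma^++\sigma^-\le1$. If (C2)$_p$ holds for some $p\in[1,2]$, then, for every problem in $\mathcal P_0$, the sequence $\{x_n\}$ converges weakly to a solution. This applies in particular if $\sum_j\sup_n|\alpha_{j,n}|\le1/2$, or if (C1) holds and no sequence $\{\alpha_{j,n}\}_n$ changes sign.*

*Proof.* We use Step 1 of the proof of Theorem 3.3. Let $0\le M<K$. Define $t_n=0$ for $n>K$ and $t_n=1+(\mathcal L^*t)_n$ for $M<n\le K$. Backward induction gives $0\le t_n\le1/(1-\sigma^+)$.

Apply Lemma 2.2(ii) to $\xi=\Delta\varphi$. We have $\Xi_K=0$, $D\ge0$ and $|\alpha_{j,n-1}|\,\|\Delta x_{n-j}\|\le\omega_n^{1/p}$. So (2) and (3) give

$$\varphi_K\le\varphi_M+CR_K\Big(\sum_{n>M}\omega_n+\sup_{n>M}\omega_n^{1/p}\Big).$$

Taking $M=0$ shows that $R_K$ is bounded. Letting $K\to\infty$ and then $M\to\infty$ gives $\limsup\varphi_n\le\liminf\varphi_n$. Hence $\{\varphi_n\}$ converges. □

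**Example 3.11.** Let $\sigma=\sum_ja_j\ge1$, and let $A=0$ on $\mathbb R$. Put

$$\alpha_{j,n}=\frac{a_j}\sigma\cdot\frac{n+1+m-j}{n+1+m}\in[0,a_j]\cap[0,1).$$

Any sequence with $\Delta x_n=1/(n+m)$ for $n\ge1-m$ is then a run of Algorithm 3.2. It satisfies (C2)$_p$ for every $p>1$, and $x_n\to\infty$. Thus, for $p>1$, the constant $1$ in (C1) cannot be increased in Theorem 3.3.

## 4. Conclusion

When the bounds on the absolute values of the inertial parameters add up to a number in $(1/2,1)$, the critical summability exponent for Algorithm 3.2 on the class $\mathcal P_\beta$, $0\le\beta\le1$, is $1+\beta$. Theorem 3.3 gives weak convergence at this exponent in every real Hilbert space. Theorem 3.7 shows that even steps of size $O(n^{-1/(1+\beta)})$ do not suffice, already in $\mathbb R^4$ and with periodic parameters. We have not determined whether such examples exist in lower dimensions, or whether smoothness beyond $C^{1,1}$ permits an exponent $p>2$.

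REFERENCES

[1] S. H. Nguyen, M. T. Truong, and T. V. H. Phan, "Inertial proximal point algorithm for the split common solution problem of monotone operator equations," *Computational and Applied Mathematics*, vol. 42, 2023, Art. no. 303.

[2] S. Reich, M. T. Truong, and T. V. H. Phan, "Inertial proximal point algorithms for solving a class of split feasibility problems," *Journal of Optimization Theory and Applications*, vol. 200, pp. 951–977, 2024.

[3] T. V. H. Phan, "Multi-step inertial proximal point algorithm for the split common solution problem of monotone operator equations," *TNU Journal of Science and Technology*, 2025, doi: 10.34238/tnu-jst.12632.

[4] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Analysis*, vol. 9, pp. 3–11, 2001.

[5] J. Liang, J. Fadili, and G. Peyré, "A multi-step inertial forward–backward splitting method for non-convex optimization," *Advances in Neural Information Processing Systems*, vol. 29, 2016, arXiv:1606.02118.

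[6] Q. L. Dong, J. Z. Huang, X. H. Li, Y. J. Cho, and Th. M. Rassias, "MiKM: multi-step inertial Krasnosel'skiĭ–Mann algorithm and its applications," *Journal of Global Optimization*, vol. 73, pp. 801–824, 2019.

[7] C. Zhang, Q. L. Dong, and J. Chen, "Multi-step inertial proximal contraction algorithms for monotone variational inclusion problems," *Carpathian Journal of Mathematics*, vol. 36, pp. 159–177, 2020.

[8] P. L. Combettes and L. E. Glaudin, "Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods," *SIAM Journal on Optimization*, vol. 27, pp. 2356–2380, 2017.

[9] H. Attouch and A. Cabot, "Convergence of a relaxed inertial proximal algorithm for maximally monotone operators," *Mathematical Programming*, vol. 184, pp. 243–287, 2020.

[10] D. Cortild and J. Peypouquet, "Krasnoselskii–Mann iterations: inertia, perturbations and approximation," *Journal of Optimization Theory and Applications*, 2025, doi: 10.1007/s10957-024-02600-5.

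[11] G. Glaeser, "Racine carrée d'une fonction différentiable," *Annales de l'Institut Fourier*, vol. 13, no. 2, pp. 203–210, 1963.

[12] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
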